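# Almost all colored graphs with at least five colors are determined by their determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** A colored Gaussian graphical model is given by a concentration matrix with one variable for each vertex color and each edge color of a graph. Göbel and Misra asked when two colored graphs have concentration matrices with the same determinant. We answer this for almost all colored graphs with a fixed number of colors, provided there are at least five colors in total: the determinant determines the colored graph up to isomorphism. Four vertex colors on an ordinary dense random graph suffice, and so do four edge colors. The same statement with one color of each kind is Haemers' conjecture, which remains open. We also show that the vanishing ideal almost never contains a linear form if there are at least four colors, at least two of which are edge colors.

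## 1. Introduction

In a Gaussian graphical model, a graph prescribes the zeros of the concentration matrix, which is the inverse of the covariance matrix. Højsgaard and Lauritzen [11] colored the vertices and edges and required entries of the same color to be equal. A colored graph $\mathcal G$ with $q$ vertex colors and $r$ edge colors thus has a symmetric concentration matrix $K_{\mathcal G}$ in $q+r$ variables. Its determinant gives the normalizing constant of the density and the common denominator of the covariances.

Sturmfels and Uhler [19] computed the vanishing ideals $I_{\mathcal G}$ of colored four-cycles. Davies and Marigliano [7] related the linear forms in $I_{\mathcal G}$ to symmetries, and conjectured that symmetries explain all linear binomials of colored cycles. Göbel and Misra [8] refuted this using non-isomorphic colored paths with equal determinants. They then asked when $\det K_{\mathcal G}=\det K_{\mathcal H}$ holds for arbitrary colored graphs [8, Problem 5.4].

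For $q=r=1$ this is the question of which graphs are cospectral. Haemers' conjecture [6, 10], that almost all graphs are determined by their spectrum, is open; see also [15]. We prove its colored version as soon as there are three more colors, of either kind.

Fix $q,r\ge1$ and $\kappa>0$. A random colored graph on $[n]$ is *$\kappa$-random of type $(q,r)$* if:

- its $q$ vertex color classes are fixed sets of size at least $\kappa n$;
- each pair of vertices independently becomes a non-edge or an edge of one of the $r$ colors, and each of these $r+1$ outcomes has probability at least $\kappa$.

An event holds *with overwhelming probability* (w.o.p.) if, for every $\alpha$, it fails with probability $O(n^{-\alpha})$. The constant may depend on $\alpha,q,r,\kappa$. By conditioning on the vertex colors, our results apply to a uniformly random colored graph of type $(q,r)$.

**Theorem 1.1.** *Let $\mathcal G$ be $\kappa$-random of type $(q,r)$ with $q+r\ge5$. With overwhelming probability, every colored graph $\mathcal H$ with $\det K_{\mathcal H}=\det K_{\mathcal G}$ is isomorphic to $\mathcal G$ as a colored graph.*

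**Corollary 1.2.** *Under the same assumptions, w.o.p. each of the following determines $\mathcal G$ among all colored graphs with these colors.*

1. *The spectrum of the real matrix obtained by giving the first vertex color the value $0$, the first edge color the value $1$, and the other colors fixed algebraically independent values.*
2. *The law of the $(q+r)$-dimensional sufficient statistic under any one distribution of the model.*

For example, for fixed $0<p<1$, the graph $G(n,p)$ is w.o.p. determined by the spectrum of its adjacency matrix plus a fixed, arbitrarily small diagonal matrix with four distinct entries.

Our method also applies to the linear relations that motivated the problem.

**Theorem 1.3.** *Let $\mathcal G$ be $\kappa$-random of type $(q,r)$ with $r\ge2$ and $q+r\ge4$. With overwhelming probability, $I_{\mathcal G}$ contains no nonzero linear form.*

The assumption $r\ge2$ is necessary (Example 2.2), so only the type $(1,2)$ is left undecided here.

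The closest earlier result is Xiang's theorem [22] that almost all graphs are determined by their generalized spectrum. In our language it concerns complete graphs with two edge colors, and it needs fewer colors than Theorem 1.1. In that setting the all-ones matrix, which has rank one, lies in the linear space of the model. By Johnson and Newman [12], equal determinants then give one orthogonal matrix that conjugates the two spaces. Our spaces typically contain no matrix of rank one. Equal determinants only give a conjugating matrix that depends on the variables, and our main task is to remove this dependence. In another direction, Xiang [21] constructed a graph matrix, depending on $n$, whose spectrum determines almost all graphs.

Section 2 contains definitions, examples and the results we quote. In Section 3 we prove that the determinant determines $K_{\mathcal G}$ up to orthogonal conjugation if its zero set has mild singularities. In Section 4 we verify this condition for random colored graphs, by induction on the number of colors. We also analyze the ring generated by the color classes, which forces the conjugating matrix to be a signed permutation. Section 5 proves the main results, and Section 6 lists open problems.

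## 2. Preliminaries

**Colored graphical models.** A colored graph of type $(q,r)$ consists of a partition of $[n]$ into nonempty classes $V_1,\dots,V_q$ and a label $\ell(ij)\in\{0,\dots,r\}$ for each pair $i\neq j$. Label $0$ means a non-edge. Let $\Pi_c$ be the coordinate projection onto $V_c$, and let $A_k$ be the adjacency matrix of label $k$. Put $d=q+r$ and

$$K_{\mathcal G}(x,e)=\sum_{c=1}^q x_c\Pi_c+A(e),\qquad A(e)=\sum_{k=1}^r e_kA_k .$$

Determinants are compared as polynomials in the vertex variables $x$ and the edge variables $e$. The vanishing ideal $I_{\mathcal G}$ is the kernel of $\sigma_{ij}\mapsto (K_{\mathcal G}^{-1})_{ij}$, where $i\le j$.

**Example 2.1.** Many colors alone do not suffice. Take the path with one edge color $e$ and vertex colors $a,b,x,a,b,y,a,b$. Put $\Delta=ab-e^2$ and $\gamma=e^2(a+b)/\Delta$. Eliminating the three blocks $a,b$ gives the determinant
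$$\Delta^3(x-\gamma)(y-\gamma)-e^6\Delta .$$
This is symmetric in $a$ and $b$, but exchanging these colors gives a non-isomorphic path. The construction imitates the composition of ribbons in [2]. It contradicts Conjecture 5.3 and Lemma 4.9 of [8], neither of which we use.

**Example 2.2.** Let $r=1$, and let $i\ne j$ have the same color. Since $K_{\mathcal G}$ commutes with its inverse, $\sum_{k\sim i}\sigma_{kj}-\sum_{k\sim j}\sigma_{ik}$ lies in $I_{\mathcal G}$. This form is nonzero unless both vertices are isolated.

**Symmetric determinantal ideals.**

**Theorem 2.3** (Kutz [16], Józefiak [14]). *Let $N$ be a symmetric $m\times m$ matrix over the coordinate ring $R$ of a smooth complex affine variety. Let $J$ be the ideal of its $(m-1)$-minors. Every minimal prime of $J$ has height at most $3$. If $J$ has height $3$, then $R/J$ is Cohen–Macaulay, and the syzygies of the $\binom{m+1}2$ minors are generated by syzygies whose coefficients are linear forms in the entries of $N$.*

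**Anti-concentration.** For a complex vector $u$ and an index set $S$, let
$$\rho(u_S)=\sup_a\Pr\Big(\sum_{j\in S}\xi_ju_j=a\Big),$$
where the $\xi_j$ are independent uniform signs. If no coordinate of $u_S$ vanishes, the Erdős–Littlewood–Offord inequality gives $\rho(u_S)\le|S|^{-1/2}$.

Define $\rho^*(u_S)$ in the same way, but also take the supremum over all independent $\xi_j$ for which there are two distinct values, common to all $j$, each taken with probability at least $\kappa$. Such a $\xi_j$ can be generated by deciding, with probability $2\kappa$, to toss a fair coin between these values. Chernoff's bound therefore gives

$$\rho^*(u_S)\le\max\{\rho(u_{S'}):S'\subseteq S,\ |S'|\ge\kappa|S|\}+\exp(-\kappa|S|/4).\tag{2.1}$$

**Theorem 2.4** (Nguyen and Vu [18, Theorems 2.1 and 2.4]). *Fix $\alpha$ and suppose $\rho(u_S)\ge|S|^{-\alpha}$. There are $k=O(1)$, numbers $g_1,\dots,g_k\in\mathbb C$, and a box $\Omega\subset\mathbb Z^k$ centered at $0$ with
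$$|\Omega|=O\big(\rho(u_S)^{-1}|S|^{-k/2}\big),$$
such that at least half the coordinates of $u_S$ have the form $\sum m_ig_i$ with $m\in\Omega$.*

We also use *Odlyzko's bound*, valid over any field. If a random vector has independent coordinates, each taking any one value with probability at most $\theta$, then it lies in a given subspace of codimension $k$ with probability at most $\theta^k$. Indeed, on that subspace some $k$ coordinates are determined by the others.

## 3. Analysis of the determinantal hypersurface

In this section $A_1,\dots,A_r$ are arbitrary complex symmetric matrices, and $K=\sum x_c\Pi_c+A(e)$. The matrix $K$ has large corank where $e=0$ and some $x_c=0$. We avoid this locus by working on
$$Y=\big((\mathbb C\cup\{\infty\})^q\times(\mathbb C^r\setminus0)\big)/\mathbb C^* .$$
This is a $(\mathbb P^1)^q$-bundle over $\mathbb P^{r-1}$, smooth and projective of dimension $d-1$. We obtain charts by setting some $e_k=1$ and using either $x_c$ or $y_c=1/x_c$ for each $c$. A point is *finite* if all $x_c$ are finite.

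Let $\mathcal L_c$ be the pullback of $\mathcal O(1)$ under the map $[x_c:e]\colon Y\to\mathbb P^r$. The columns of $K$ indexed by $V_c$ are linear in $(x_c,e)$, so $K$ defines a map
$$\Phi\colon\mathcal E=\bigoplus_c(\mathcal L_c^{-1})^{\oplus|V_c|}\longrightarrow\mathcal O_Y^{\,n}.$$
Let $X$ be the divisor $\det\Phi=0$, and let $D_j$ be the set where $\Phi$ has corank at least $j$.

For $z\in Y$, let $F$ be the union of the classes with $x_c$ finite, and let $\bar F$ be its complement. Let $\mathsf y$ be the diagonal matrix on $\bar F$ with entries $y_c$. Near $z$ we have $\Phi=K\operatorname{diag}(1_F,\mathsf y)$. This is equivalent to the direct sum of an identity matrix and the symmetric matrix

$$N=K_{FF}-A(e)_{F\bar F}\,\mathsf y\,\big(1+A(e)_{\bar F\bar F}\,\mathsf y\big)^{-1}A(e)_{\bar FF}.\tag{3.1}$$

Put $E_z=\ker N(z)=\ker K_{FF}(z)$. Restricting the derivative of $N$ to $E_z$ gives a linear map
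$$\beta_z\colon T_zY\longrightarrow\{\text{quadratic forms on }E_z\}.$$
By taking a Schur complement, $N$ is congruent near $z$ to the direct sum of an invertible matrix and a symmetric matrix $\mu$ with $\mu(z)=0$ and $d\mu(z)=\beta_z$.

Let $B$ be the set of $z$ for which the forms in the image of $\beta_z$ have a common nonzero zero. This condition is preserved by congruence, by rescaling and by splitting off invertible summands. It can therefore be tested with one matrix (3.1) on a whole neighborhood, so $B$ is closed. Since $X$ has local equation $\det\mu$,
$$\operatorname{Sing}X=B\cup D_2 .$$

**Definition 3.1.** The matrix $K$ is *regular* if $D_2$ has codimension at least $3$ in $Y$, and $B\cup D_3$ has codimension at least $4$.

The next proof builds on the classical correspondence between symmetric determinantal surfaces and even sets of nodes, due to Catanese [4]; see also Beauville [1]. For finiteness of the number of representations in the generic case, see [3]. We need an explicit hypothesis that allows vertex colors and singularities worse than nodes.

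**Theorem 3.2.** *Let $d\ge5$ and let $K$ be regular. Let $K'=\sum x_c\Pi_c+\sum e_kA'_k$, with all $A'_k$ symmetric, and suppose $\det K'=\det K$. Then $K'=P^TKP$ for a constant complex matrix $P$ with $P^TP=1$.*

*Proof.* Let $\mathcal F$ and $\mathcal F'$ be the cokernels of $\Phi$ and $\Phi'$. The hypersurface $X$ is regular in codimension one, hence normal. Both sheaves are maximal Cohen–Macaulay on $X$, hence reflexive. Both are line bundles on $X_{\rm reg}$, since points of corank at least two are singular. We first show that $\mathcal F\cong\mathcal F'$.

**Step 1: a line bundle with trivial square.** The symmetric matrix $(\det\Phi)K^{-1}$ is regular, since locally it equals $\operatorname{diag}(1_F,\mathsf y)\operatorname{adj}\Phi$. Its entries are sections of a line bundle $\mathcal M$ that depends only on $Y$ and the class sizes. On $X$ it annihilates the image of $\Phi$, and it is nonzero at points of corank one. It therefore gives $\mathcal F^{\otimes2}\cong\mathcal M$ on $X_{\rm reg}$. The same holds for $\mathcal F'$. Hence $\eta=\mathcal F^{-1}\otimes\mathcal F'$ has trivial square on $X_{\rm reg}$.

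**Step 2: a surface section.** Let $Y^*\subset Y$ be the open set where some $x_c$ is finite. It contains $X$, because $\Phi$ is the identity off $Y^*$. It is simply connected, because it is smooth and contains a dense affine space.

The maps $[x_c:e]$ embed $Y^*$ in $(\mathbb P^r)^q$, and its closure there has just one more point. Let $Z$ be a general three-dimensional linear section of $Y^*$ in the Segre embedding. As $\dim Y\ge4$, the linear space misses the extra point, so $Z$ is smooth and projective. The divisor $S=X\cap Z$ is ample on $Z$. The Lefschetz theorems for general sections of smooth quasi-projective varieties and for ample divisors [9, Part II, §1.2] show that $Z$, and then $S$, is connected and simply connected. In particular $X$ is irreducible.

The general section $Z$ misses $B\cup D_3$ and is transverse to $X_{\rm reg}$. It meets $D_2$, with its reduced structure, transversally in finitely many smooth points. So $S$ is normal, with singular set $Z\cap D_2$.

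Let $z$ be a singular point of $S$. The map $\beta_z$ vanishes on $T_zD_2$, so $\beta_z(T_zZ)$ is a space of binary quadratic forms without a common zero. It is either the whole space of such forms or a pencil not tangent to the discriminant conic. In both cases the quadratic part of $\det\mu|_Z$ has rank at least two. By the splitting lemma, the isolated singularity $(S,z)$ has analytic equation $s_1s_2=s_3^m$ for some $m\geq2$.

The completed local ring of this singularity has class group $\mathbb Z/m$ [17], and the class group of $\mathcal O_{S,z}$ injects into it. So the latter group has at most one element of order two.

**Step 3: the two sheaves agree locally on $S$.** The restrictions $\mathcal F_S$ and $\mathcal F'_S$ are the cokernels of $\Phi|_Z$ and $\Phi'|_Z$, so they are reflexive of rank one. At a singular point $z$, the sheaf $\mathcal F_S$ is not free. By Step 1 it represents the unique class of order two, and $\mathcal F'_S$ is either free at $z$ or isomorphic to $\mathcal F_S$ there.

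The ideal of $(n-1)$-minors is a Fitting ideal of the cokernel. Thus its colength at $z$ for $\Phi'|_Z$ is either zero or equal to the positive colength for $\Phi|_Z$. It suffices to show that the total colengths agree.

Consider the scheme of $(n-1)$-minors of $(1-s)\Phi+s\Phi'$ in $Z\times\mathbb C$. Restrict it to the open set of $s$ with finite fiber, which contains $0$ and $1$. Over this set it is finite. By (3.1) and Theorem 2.3 it is Cohen–Macaulay of pure dimension one, and hence flat. Its fibers therefore have equal length, as required.

**Step 4: they agree globally.** By Step 3, $\mathcal Hom(\mathcal F_S,\mathcal F'_S)$ is a line bundle on $S$. Its square is trivial on $S_{\rm reg}$, hence on $S$. Since $S$ is simply connected, the bundle itself is trivial.

A trivialization of $\eta^{\otimes2}$ defines an étale double cover of $X_{\rm reg}$. The cover splits over $S_{\rm reg}$, where $\eta$ is trivial and regular functions are constant. If the cover were irreducible, its restriction to the general section $S_{\rm reg}$ would be irreducible by Bertini's theorem [13, Théorème 6.3]. So the cover splits and $\eta$ is trivial. By reflexivity, $\mathcal F\cong\mathcal F'$.

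**Step 5: back to matrices.** Consider the $\mathbb P^1$-fibration of $Y$ that forgets $x_c$. On its fibers $\mathcal L_c$ has degree one and the other $\mathcal L_{c'}$ are trivial. Hence $H^0(\mathcal E)=H^1(\mathcal E)=0$, and every automorphism of $\mathcal E$ is constant and block diagonal.

It follows that $H^0(\mathcal F)=H^0(\mathcal F')=\mathbb C^n$, and the isomorphism lifts to an identity $KP_1=P_2K'$ with constant invertible matrices. Setting all $x_c=1$ and $e=0$ gives $P_1=P_2$. By symmetry of $K$ and $K'$, the matrix $P_1P_1^T$ commutes with $K$. Let $R$ be a square root of $P_1P_1^T$ that is a polynomial in it. Then $P=R^{-1}P_1$ has the required properties. ∎

To check regularity we will need one local fact.

**Lemma 3.3.** *Let $\mu(s_1,s_2,w)$ be a holomorphic symmetric $2\times2$ matrix with $\mu(0)=0$. Suppose that $\mu|_{w=0}$ has an isolated zero and a nonzero differential at $0$. There is a nonzero symmetric matrix $Q$, depending only on $\mu|_{w=0}$, such that $0$ is an isolated zero of $\mu$ whenever $\operatorname{tr}(Q\,\partial_w\mu(0))\ne0$.*

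*Proof.* We choose a basis $Q_1,Q_2,Q_3$ and put $f_i=\operatorname{tr}(Q_i\mu)$. Choose $Q_1$ so that $f_1|_{w=0}$ has nonzero differential. Then $f_1=w=0$ is a smooth curve, with parameter $s$. Choose $Q_2$ so that $f_2$ has the least possible order $m$ on this curve. We have $1\le m<\infty$. Complete the basis so that $f_3$ has order greater than $m$. After subtracting a multiple of $Q_1$ from $Q_3$, the differential of $f_3|_{w=0}$ vanishes at $0$. Put $Q=Q_3$.

Suppose $\partial_wf_3(0)\ne0$. In coordinates $(s,w)$ on the surface $f_1=0$, the equation $f_3=0$ defines a curve $w=O(s^{m+1})$. On this curve $f_2$ still has order $m$, so its zero is isolated. ∎

## 4. Analysis of random colored graphs

Throughout this section $\mathcal G$ is $\kappa$-random of type $(q,r)$, $K=K_{\mathcal G}$, and $n$ is large. All statements are proved for every $\kappa$, with bounds uniform over the allowed distributions. We may thus intersect polynomially many events, and apply the statements to induced subgraphs. If $e\ne0$, each off-diagonal entry of $K(x,e)$ takes any given value with probability at most $1-\kappa$.

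### 4.1. Kernel vectors

The following lemma allows union bounds over varieties. It is an algebraic form of the conditioning argument of Komlós used in [20].

**Lemma 4.1.** *Let $W$ be an affine variety over an algebraically closed field, whose components have total degree at most $D$. Let $W^\circ\subseteq W$, and suppose the components meeting $W^\circ$ have dimension at most $s$. Let $g_1,\dots,g_m$ be independent, finitely supported random polynomials of degree at most $\Delta$, where $\Delta\geq1$. Suppose $\Pr(g_i(z)=0)\le\theta\le1$ for all $i$ and all $z\in W^\circ$. Then the $g_i$ have a common zero in $W^\circ$ with probability at most*
$$D\,\min\{(1+\Delta)^m,(1+m\Delta)^s\}\;\theta^{m-s}.$$

*Proof.* Given a common zero $z$, start with a component of $W$ through $z$ and scan the $g_i$ in order. Whenever $g_i$ does not vanish on the current variety, pass to a component through $z$ of its intersection with $g_i=0$. This happens for a set $J$ of at most $s$ indices.

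For fixed $J$, Bézout's inequality leaves at most $D\Delta^{|J|}$ possible final varieties, and they depend only on $(g_i)_{i\in J}$. Choose a point of $W^\circ$ on each one that has such a point. All remaining polynomials must vanish at one of these points, which has probability at most $\theta^{m-|J|}$ per point. Sum over $J$. ∎

Put $n_0=\lceil n^{2/3}\rceil$.

**Lemma 4.2.** *W.o.p., for all $(x,e)\in\mathbb C^d$ with $e\ne0$, every principal submatrix of $K(x,e)$ has corank less than $n_0$, and every nonzero kernel vector of $K(x,e)$ has more than $n_0$ nonzero coordinates.*

*Proof.* A symmetric matrix has a nonsingular principal submatrix of size equal to its rank. So if the first claim fails, there are disjoint sets $U,J$ with $|J|=n_0$ such that $\det K_{UU}\ne0$ and
$$\det K_{U\cup i,\,U\cup j}=0\qquad(i<j\text{ in }J).$$
Condition on all labels except those inside $J$. Each equation involves just one random label and prescribes the value of $K_{ij}$. Lemma 4.1 on $\mathbb C^d$ bounds the total probability by $4^nn^{O(1)}(1-\kappa)^{\binom{n_0}2-d}$.

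For the second claim, fix a support $J$ of size at most $n_0$. Apply Lemma 4.1 on $\mathbb C^d\times\mathbb C^J$ to the equations $(Ku)_i=0$ with $i\notin J$. The total probability is at most $\exp(O(n_0\log n))(1-\kappa)^{n-2n_0-d}$. ∎

The next proof adapts the argument of Tao and Vu [20] for eigenvectors of one real matrix. We need it for all complex parameters at once, and for all large sets of coordinates.

**Proposition 4.3.** *Fix $\alpha\geq1$ and $\delta>0$. W.o.p., $\rho^*(u_S)\le n^{-\alpha}$ for every $z\in Y$, every nonzero $u\in E_z$, and every $S\subseteq F$ with $|S|\ge\delta n$.*

*Proof.* By passing to the subgraphs induced on unions of classes, we may assume that $z$ is finite. By (2.1), and since $\alpha,\delta$ are arbitrary, it suffices to treat $\rho$. We work on the event of Lemma 4.2.

**A common estimate.** Fix sets $T,C\subseteq[n]$, a subspace $L\subseteq\mathbb C^T$ and $\theta\le1$. Put $s=d+\dim L+|C\setminus T|+n_0$. We claim that the probability that some kernel vector satisfies $u_T\in L$ and $\rho^*(u_C)\le\theta$ is at most

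$$6^n\,\theta^{\,|T\setminus C|-s}.\tag{4.1}$$

Condition on all labels except those between $T\setminus C$ and $C$. Let $U=[n]\setminus(T\cup C)$. The conditions $u_T\in L$ and $(Ku)_U=0$ define a fixed variety $W$ of triples $(x,e,u)$, of total degree at most $2^n$. Since $K_{UU}$ has corank less than $n_0$ for $e\ne0$, the components meeting $\{e\ne0\}$ have dimension at most $s$. Lemma 4.1, applied to the quadrics $(Ku)_i$ with $i\in T\setminus C$, gives (4.1).

**Zero coordinates.** Fix $\delta'>0$, and suppose a nonzero kernel vector vanishes on a set $T$ of size at least $\delta'n$. Let $C$ consist of $n_0$ of its nonzero coordinates. Then $\rho^*(u_C)=O(n^{-1/3})$. By (4.1) with $L=0$, and a union bound over $T$ and $C$, this w.o.p. does not happen.

**Structured coordinates.** Suppose $\rho(u_S)>n^{-\alpha}$, and put $\varepsilon=1/(10\alpha)$. As long as possible, replace $S$ by a subset of relative size at least $\kappa\varepsilon/2$ on which $\rho$ is at least $n^{1/8}$ times larger. This stops within $8\alpha$ steps, so $S$ still has linear size.

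Theorem 2.4 now gives a box $\Omega\subset\mathbb Z^k$ and a set $T\subseteq S$ of represented coordinates, with $|T|\ge|S|/2$. By the previous paragraph $k\ge1$. So $\nu=|\Omega|$ satisfies
$$\nu=O\big(\rho(u_S)^{-1}n^{-1/2}\big)\le n^\alpha .$$
Choose $C\subseteq T$ of size $\lceil\varepsilon|T|\rceil$. By (2.1) and the stopping rule,
$$\rho^*(u_C)\le2n^{1/8}\rho(u_S)\le n^{-1/3}/\nu .$$

There are at most $4^nn^{O(1)}$ choices of $T,C,\Omega$, and $\nu^{|T|}$ ways to assign points of $\Omega$ to the coordinates in $T$. Each assignment confines $u_T$ to a subspace of dimension at most $k$. By (4.1), the probability for given $T,C,\Omega$ is at most
$$6^n\nu^{|T|}\big(n^{-1/3}/\nu\big)^{(1-2\varepsilon)|T|}\le6^nn^{-|T|/15}.$$
As $T$ has linear size, the union bound completes the proof. ∎

### 4.2. Regularity

The *boundary* of $Y$ consists of the divisors $\partial_c=\{x_c=\infty\}$ and, if $r\ge2$, the divisor $\partial_0=\{e_{r-1}=e_r\}$. Its complement is an affine space. Therefore

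$$\text{every irreducible closed }W\subseteq Y\text{ with }\dim W\geq 1\text{ meets the boundary in dimension}\ge\dim W-1.\tag{4.2}$$

If $q=1$, then $\partial_1$ misses $X$ and can be ignored. Every other boundary divisor is the parameter space of a random colored graph $\mathcal G'$ with $d-1$ colors, which we call a *reduction* of $\mathcal G$. For $\partial_c$ we delete the class $V_c$. For $\partial_0$ we merge the last two edge colors.

On the divisor, (3.1) restricts to the corresponding matrix for $\mathcal G'$. Its derivative at $z$ in the transverse direction $y_c$, respectively $e_r$, is
$$\dot N=-A(e)_{FV_c}A(e)_{V_cF},\qquad\text{respectively}\qquad\dot N=(A_r)_{FF}.$$
The induction works because $\dot N$ is still random once $\mathcal G'$ is known.

**Lemma 4.4.** *Let $\mathcal G'$ be a reduction. As a function of $\mathcal G'$, choose a point $z$ of its divisor and a nonzero symmetric matrix $Q$ with columns in $E_z$. Then w.o.p. $\operatorname{tr}(Q\dot N)\ne0$, uniformly in the choice.*

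*Proof.* Fix $\alpha$, and condition on a graph $\mathcal G'$ for which Proposition 4.3 gives the bound $n^{-\alpha}$, with $\delta$ small in terms of $\kappa$. Let $u\in E_z$ be a nonzero column of $Q$, say column $i$.

For $\partial_0$, w.o.p. every vertex has at least $\kappa^2n$ neighbors of the merged color in every class. Condition on all labels except those of the merged edges from $i$ to $F$. The trace is a constant plus $2\sum_j(A_r)_{ij}u_j$, so it vanishes with probability at most $n^{-\alpha}$.

For $\partial_c$, condition on all columns of $A(e)_{FV_c}$ except one column $b$. We must bound $\Pr(b^TQb=a)$ for a constant $a$. Split $F$ into two halves, write $b=b_1+b_2$ accordingly, and let $b'_1,b'_2$ be independent copies. Two applications of Cauchy–Schwarz, as in the decoupling lemma of [5], give
$$\Pr(b^TQb=a)^4\le\Pr\big((b_1-b_1')^TQ(b_2-b_2')=0\big).$$
Except with probability $n^{-\alpha}$, we have $u^T(b_2-b_2')\ne0$. In that case $Q(b_2-b_2')$ is a nonzero vector of $E_z$, and Proposition 4.3 applies to it as well. So the right side is at most $2n^{-\alpha}$. ∎

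**Theorem 4.5.** *The following hold w.o.p.*

1. *If $d\le4$, then $B\cup D_2$ is finite, $D_3$ is empty, and $\beta_z\ne0$ for every $z\in D_2$. If $d=2$, then $D_2$ is empty.*
2. *If $d\ge5$, then $K$ is regular.*

The case $d=2$ is the theorem of Tao and Vu [20] that a random graph has simple spectrum.

*Proof.* We use induction on $d$. Whenever $\operatorname{Sing}X=B\cup D_2$ is finite, it has $n^{O(1)}$ points, by Bézout's inequality in each chart. For $d=2$, the set $X$ itself has at most $n$ points.

**The set $B$ is finite for $3\le d\le5$.** A point $z\in B$ on a boundary divisor lies in the set $B$ of the corresponding reduction. By part 1 for the reduction, there are polynomially many such points. At each of them, at most two lines $\mathbb Cu\subseteq E_z$ are common zeros of the forms coming from directions along the divisor. Lemma 4.4 with $Q=uu^T$ shows that $u^T\dot Nu\ne0$ for all these lines. Hence $B$ misses the boundary, and it is finite by (4.2).

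**The set $D_2$ is finite for $d=3,4$.** For $d=3$ it misses the boundary by induction. For $d=4$, let $z\in D_2$ lie on a boundary divisor. By part 1 for the reduction, the local matrix $\mu$ satisfies the hypotheses of Lemma 3.3. The resulting $Q$ depends only on the reduction, and we regard it as a symmetric matrix with columns in $E_z$. By Lemma 4.4, all these points are isolated in $D_2$. Now (4.2) shows that $D_2$ is finite.

**The rest of part 1.** At points with some $x_c=\infty$ the remaining claims follow by induction, so we consider finite points. Delete $n_0$ fixed vertices one at a time, obtaining $\mathcal G=\mathcal G_0,\mathcal G_1,\dots,\mathcal G_{n_0}$. These graphs are $\kappa/2$-random of the same type. Let $m_j(z)$ be the corank of $K_{\mathcal G_j}(z)$. Let $\Sigma_j$ be the set of finite points of $\operatorname{Sing}X$ for $\mathcal G_j$, or of $X$ when $d=2$. By what we have proved, $\Sigma_j$ has polynomial size.

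For each $j\ge1$ and $z\in\Sigma_j$, choose a nonzero kernel vector of $K_{\mathcal G_j}(z)$. By Proposition 4.3, w.o.p. the row of the restored vertex is not orthogonal to it. Restoring the vertex then raises the rank by two. Thus

$$m_j(z)=m_{j-1}(z)+1\qquad\text{for all }z\in\Sigma_j.\tag{4.3}$$

Deleting a vertex lowers the corank by at most one. So $m_{j-1}(z)\ge3$ implies $z\in\Sigma_j$, and by (4.3) the corank then increases at every further deletion. For $j=1$ or $j=2$ this would give $m_{n_0}(z)>n_0$, contradicting Lemma 4.2. Hence $m_0,m_1\le2$ everywhere. For $d=2$, the same argument excludes $m_0(z)\ge2$.

Finally, suppose $m_0(z)=2$ and $\beta_z=0$. Some nonzero $u\in E_z$ vanishes at the first deleted vertex. It shows that $z$ lies in the set $B$ of $\mathcal G_1$. Then (4.3) gives $m_1(z)=3$, a contradiction.

**Part 2.** Let $d=5$. We have shown that $B$ is finite. By part 1, $D_3$ misses the boundary and $D_2$ meets it in a finite set. So $D_3$ is finite and $\dim D_2\le1$, which is regularity. For $d>5$, the intersections of $B,D_2,D_3$ with a boundary divisor lie in the corresponding sets of the reduction. Regularity follows from (4.2) by induction. ∎

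### 4.3. The ring generated by the colors

Let $\mathcal R$ be the ring of integer matrices generated by $\Pi_1,\dots,\Pi_q,A_1,\dots,A_r$.

**Proposition 4.6.** *If $d\ge5$, then w.o.p. $\mathcal R$ contains every diagonal matrix unit $E_{ii}$.*

*Proof.* By symmetry among the classes, it suffices to show that $\Pi_1\mathcal R\Pi_1$ consists of all integer matrices on $V_1$. This holds if it spans the full matrix algebra modulo every prime.

Put $M_k=A_k+\dots+A_r$ and $M_k^{ab}=\Pi_aM_k\Pi_b$. Let $G_a=M_1^{aa}$, viewed as an operator on vectors supported on $V_a$. Suppose that $\Pi_1\mathcal R\Pi_1$ fails to span over an algebraically closed field. By Burnside's theorem it has a nonzero proper invariant subspace. The ring is closed under transposition, so the orthogonal complement of that subspace is also invariant. Hence

$$v^T\mathcal Ru=0\quad\text{for some eigenvectors }u,v\text{ of }G_1.\tag{4.4}$$

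We first expose all $G_a$. We then expose $L_0$, then $L_1$ and $L_1'$, and then $L_2$, where these blocks are chosen as follows.

| Type | $L_0$ | $L_1$ | $L_1'$ | $L_2$ |
|---|---|---|---|---|
| $q=1,\ r\ge4$ | $M_2$ | $M_3$ | $M_3$ | $M_4$ |
| $q\ge2,\ r\ge2$ | $M_2^{11}$ | $M_1^{21}$ | $M_1^{21}$ | $M_2^{22}$ |
| $q\ge4,\ r=1$ | $M_1^{21}$ | $M_1^{31}$ | $M_1^{41}$ | $M_1^{43}$ |

The blocks $L_0,L_1,L_1'$ have columns in $V_1$. Call their row classes $V_b,V_c,V_{c'}$. Then $L_2$ has rows in $V_{c'}$ and columns in $V_c$.

A position in a block is *free* if its entry is undetermined when the block is exposed. In a block of $M_1$ between different classes all positions are free. In a block of $M_k$ with $k\ge2$, the free positions are the edges of $M_{k-1}$. Up to symmetry, the free entries are independent Bernoulli variables with parameters in $[\kappa,1-\kappa]$.

Put $h=\lceil n^{0.6}\rceil$ and fix $T\subset V_1$ of size $\lfloor|V_1|/4\rfloor$. By Chernoff's bound, w.o.p.:

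- every row of $L_0$ has linearly many free positions in the columns $T$;
- every column of $L_1$ and $L_1'$ has linearly many free positions;
- any disjoint sets of $h$ rows and $h$ columns of $L_2$ span at least $\kappa h^2/2$ free positions.

**Step 1: reduction to polynomially many primes.** Let $\mathcal R_0$ be generated by the $\Pi_a$, the $G_a$, $L_0$ and $L_0^T$. Suppose $\Pi_1\mathcal R_0\Pi_1$ fails to span over $\mathbb C$. As in (4.4), we obtain eigenvectors $u,v$ for which $\mathbb C[G_b]L_0u$ and $\mathbb C[G_b]L_0v$ are orthogonal. One of these spaces, say the first, has dimension at most $|V_b|/2$.

By Theorem 4.5, $G_1$ and $G_b$ have simple spectrum. So there are at most $n2^n$ choices of the line $\mathbb Cu$ and of this $G_b$-invariant subspace. Condition on all labels of $L_0$ except those between $V_b\setminus T$ and $T$. The coordinates of $L_0u$ in $V_b\setminus T$ are independent, and by Proposition 4.3 each takes any value with probability at most $1/n$. Odlyzko's bound gives total probability at most $n2^nn^{-|V_b|/4}$.

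Thus w.o.p. $\Pi_1\mathcal R_0\Pi_1$ spans over $\mathbb C$. A basis can be chosen among the $\Pi_1w\Pi_1$, where $w$ is a word of length at most $n^2$ in the generators. These matrices have entries at most $n^{n^2}$, so the determinant of the basis has at most $n^5$ prime factors. Only these primes remain, and they are known before $L_1,L_1',L_2$ are exposed.

**Step 2: small eigenspaces.** We claim that w.o.p., for all primes $p$, all eigenspaces of all $G_a$ over $\overline{\mathbb F}_p$ have dimension at most $\lceil n^{0.1}\rceil$.

Build $G_a$ one vertex at a time. W.o.p. every leading block of size $m\ge n^{0.1}$ has simple spectrum. Its discriminant is then a nonzero integer of absolute value at most $(2m)^{m^2}$. So there are at most $n^4$ pairs $(p,\lambda)$ for which $\lambda$ is a multiple eigenvalue of this block modulo $p$.

Adding a vertex raises the dimension of an eigenspace by at most one, and only if the new row is orthogonal to that eigenspace. For an eigenspace of dimension $k\ge n^{0.1}$ this has probability at most $(1-\kappa)^k$. A union bound over $m,p,\lambda$ proves the claim.

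Now fix one of the remaining primes and work over $\Bbbk=\overline{\mathbb F}_p$. The bounds below do not depend on $p$.

**Step 3: large cyclic subspaces.** We claim that w.o.p. $\dim\Bbbk[G_c]L_1u\ge2h$ for every eigenvector $u$ of $G_1$. Otherwise $L_1u\in\ker g(G_c)$ for a monic divisor $g$ of the characteristic polynomial of $G_c$, with $\deg g<2h$.

Fix $g$, the eigenvalue $\lambda$ of $u$, and an index $j$ with $u_j\ne0$. There are $\exp(O(h\log n))$ choices. By Step 2, the space
$$W=\ker(G_1-\lambda)\times\ker g(G_c)$$
has dimension $O(n^{0.7})$. Condition on all labels of $L_1$ except the free ones in column $j$. Apply Lemma 4.1 to the equations $(L_1u)_i=w_i$ in $(u,w)\in W$, one for each free position $(i,j)$. There are linearly many, and $\theta=1-\kappa$. The total probability is $\exp(-\Omega(n))$. The same argument applies to $L_1'$ and $G_{c'}$.

**Step 4: excluding (4.4).** Suppose (4.4) holds. By Step 3, the spaces
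$$U=\langle G_c^aL_1u:0\le a<2h\rangle,\qquad U'=\langle G_{c'}^aL_1'v:0\le a<h\rangle$$
have dimensions $2h$ and $h$. They satisfy $U'^TL_2U=0$.

Choose a set $J$ of $h$ coordinates that form a basis of the dual of $U'$. Take a maximal subset of $J$ that is linearly independent on $U$, and extend it to a set $I_0$ of $2h$ coordinates that form a basis of the dual of $U$. Choose $I\subseteq I_0\setminus J$ of size $h$. Let $(w_i)_{i\in I_0}$ and $(w'_j)_{j\in J}$ be the dual bases of $U$ and $U'$. For $i\in I$, the vector $w_i$ vanishes on $J$.

Let $L_2^\circ$ be $L_2$ with the blocks $J\times I$ and $I\times J$ set to zero. The equations $w_j'^TL_2w_i=0$ become
$$(L_2)_{ji}=-w_j'^TL_2^\circ w_i\qquad(i\in I,\ j\in J).$$
Fix $I_0,I,J$, in at most $8^n$ ways, and condition on $L_2^\circ$. After clearing the denominators from Cramer's rule, the free positions give at least $\kappa h^2/2$ independent polynomial equations in $(u,v)$, of degree at most $3h$. Where the denominators are nonzero, each holds with probability at most $1-\kappa$. Lemma 4.1 bounds the total probability by
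$$\exp(O(n\log n))\,(1-\kappa)^{\kappa h^2/2-2n}=\exp(-\Omega(n^{1.2})).$$
A union bound over the remaining primes completes the proof. ∎

## 5. Proofs of the main results

*Proof of Theorem 1.1.* Assume the conclusions of Theorem 4.5 and Proposition 4.6, and let $\det K_{\mathcal H}=\det K_{\mathcal G}$. Setting $e=0$ shows that the vertex classes have the same sizes, so we may relabel $\mathcal H$ to make them equal. Theorem 3.2 gives $K_{\mathcal H}=P^TK_{\mathcal G}P$ with $P$ complex orthogonal.

Conjugation by $P$ maps the generators of $\mathcal R$ to integer matrices. Hence $P^TE_{ii}P$ is an integer matrix, that is, $P_{ia}P_{ib}\in\mathbb Z$ for all $i,a,b$. The integers $P_{ia}^2$ in row $i$ sum to $1$, so one of them is positive. It follows that the whole row is real, and therefore has a single nonzero entry, equal to $\pm1$.

Thus $P$ is a signed permutation matrix. The matrices of the color classes are nonnegative, so the signs can be dropped. The resulting permutation is an isomorphism of colored graphs. ∎

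*Proof of Corollary 1.2.* In part 1, the characteristic polynomial restores a free shift of all vertex variables. Since $\det K$ is homogeneous with integer coefficients, algebraic independence then recovers it.

In part 2, let $\xi$ be centered Gaussian with concentration matrix $K(t)$. The sufficient statistic is $\tau=(\xi^T\Pi_c\xi,\ \xi^TA_k\xi)_{c,k}$, and for small $s$,
$$\big(\mathbb E\exp(-\langle s,\tau\rangle/2)\big)^{-2}=\det K(t+s)/\det K(t).$$
The part of top degree in $s$ gives $\det K$ up to a scalar. The scalar is fixed by $\det K(1,\dots,1;0)=1$. In both cases Theorem 1.1 applies. ∎

*Proof of Theorem 1.3.* Consider the set of $(x,e)\in\mathbb C^d$ where $K$ has corank at least two. By Theorem 4.5, its part with $e\ne0$ has codimension at least $3$. Its part with $e=0$ lies in $\{e=0,\ \prod_cx_c=0\}$, which has codimension $r+1\ge3$.

By Theorem 2.3, the syzygies of the entries of $\operatorname{adj}K$ on and above the diagonal are generated by syzygies with linear coefficients. So there is no nonzero constant syzygy. A linear form in $I_{\mathcal G}$ is exactly such a syzygy. ∎

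## 6. Discussion and open problems

Theorem 3.2 is deterministic. It answers the question of Göbel and Misra for every regular colored graph with at least five colors: equal determinants come exactly from simultaneous orthogonal conjugation of the color classes.

Its conclusion fails with three colors, since a general plane curve of degree at least three has several inequivalent symmetric determinantal representations [1]. Extending Theorem 1.1 to three colors, or to Haemers' conjecture itself, would therefore need a different argument. With four colors the gap is narrower. Theorem 4.5 shows that $B$ is finite, while our uniqueness proof needs a threefold that misses $B$.

**Conjecture 6.1.** *For $\kappa$-random colored graphs with $q+r=4$, the set $B$ is empty and the conclusion of Theorem 1.1 holds, with probability tending to one.*

Our probabilistic results concern dense graphs. Example 2.1 shows that sparse colored graphs have coincidences beyond those listed in [8].

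**Problem 6.2.** *How small can the edge density be in Theorems 1.1 and 1.3? Does Theorem 1.3 hold for the remaining type $(1,2)$?*
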